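# Functional Periodic Autoregressions with Dependence Within Cycles: Identifiability, Stability and Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study functional periodic autoregressions of period $T$ and order $p<T$ whose innovations are independent between cycles but may be arbitrarily correlated within a cycle. The seasonal operators can then be learned only through the operator that predicts one cycle from the preceding one. We characterize when this is possible and determine how difficult it is. Suppose that the operators have Sobolev smoothness $\beta$ in a known basis, and that the highest-lag operators are ill-posed of degree at most $b$. Then the sharp Hölder exponent for recovering season $s$ is $1/\kappa_s$, where
$$\kappa_s=1+(b/\beta)(\kappa_{s-1}+\dots+\kappa_{s-p}),\qquad \kappa_s=0\ \text{ for } s\le 0.$$
These Fibonacci-type numbers grow like $\lambda^s$ for an explicit $\lambda>1$. Under stability, moment and covariance conditions, season $s$ can be estimated uniformly consistently from $N$ cycles if and only if $\lambda^s=o(\log N)$. The worst-case sample size is thus doubly exponential in the season. When $\beta$ is sufficiently large relative to the other exponents, we obtain the exact minimax rate in Hilbert–Schmidt norm for every season and every order. Under analogous conditions, a duality also recovers the moving average operators of functional periodic ARMA models from their cycle-level coefficients.

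*MSC 2020 subject classifications:* 62M10, 62R10, 62C20, 47A52

*Keywords:* functional time series; identifiability; instrumental variables; minimax rates; periodicity

## 1 Introduction

Periodic autoregressions describe time series whose dynamics change with the season. The scalar theory goes back to Pagano (1978) and Troutman (1979). For curves, Soltani and Hashemi (2011) introduced a periodic version of the functional autoregression of Bosq (2000), and Hashemi et al. (2019) considered estimation at order one. Without periodicity, convergence rates are available for autoregressions (Caponera and Panaretos, 2022), as are consistent estimators for ARMA models (Kuenzer, 2024; Kühnert et al., 2025). Mas and Roche (2026) recently obtained minimax prediction rates for functional autoregressions.

Kühnert and Park (2025) define functional periodic AR and ARMA (fPAR and fPARMA) processes of arbitrary orders. Two features of their work motivate this article. First, their Definition 2.2 of periodic weak white noise requires uncorrelatedness only between different cycles. It therefore allows unobserved influences that last for a whole week or year. Second, they estimate the operator $\boldsymbol\Phi$ that links consecutive cycles, and then extract the seasonal operators from it by regularized inversion. They bound the error under a high-level assumption. Explicit rates are computed in an example with $T=3$, in which all operators are multiples of a single self-adjoint operator.

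The two features belong together. Under correlation within cycles, regressing a season on its immediate past is inconsistent in general, and $\boldsymbol\Phi$ carries all the available information on the seasonal operators. Their extraction is an instrumental variable problem in which the previous cycle is the instrument, much as in dynamic panels (Anderson and Hsiao, 1981). Rates for nonparametric and functional instrumental regression have been studied by Hall and Horowitz (2005), Chen and Reiss (2011), Florens and Van Bellegem (2015) and Meunier et al. (2024). In that literature, the strength of the instrument is an assumption. Here the instrument reaches season $s$ through a product of $s-1$ unknown, noncommuting operators, and its strength has to be derived.

This article carries out that derivation. We first give a necessary and sufficient condition for identifiability of each season. Under a Sobolev condition and a quantitative dense range condition, we then show that an error $\epsilon$ in $\boldsymbol\Phi$ leads to an optimal worst-case error of order $\epsilon^{1/\kappa_s}$ in season $s$. The constants depend on neither $s$ nor $T$. With further conditions on stability, moments and the covariance operator, we prove that no other use of the data avoids this loss: only the first $\log_\lambda\log N$ or so seasons can be estimated uniformly consistently. The geometric growth of $\kappa_s$ does not occur for operators that are diagonal in the given basis. Finally, under the smoothness restriction (5.5), we find the exact minimax rate for each season. It is attained by a Tikhonov estimator whose instrument is learned by convex optimization.

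Section 2 fixes notation, and Section 3 describes the model. Section 4 treats identifiability and stability, and Section 5 contains the statistical results. Moving average operators are considered in Section 6. Section 7 contains the proofs, and Section 8 closes with open questions.

## 2 Preliminaries

### 2.1 Notation

Let $\mathcal H$ be a real separable Hilbert space with a known orthonormal basis $(e_j)_{j\ge1}$. We write $\|\cdot\|_{\mathcal L}$, $\|\cdot\|_{\mathcal S}$ and $\|\cdot\|_{(r)}$ for the operator, Hilbert–Schmidt (H-S) and Schatten-$r$ norms. Further, $x\otimes y=\langle x,\cdot\rangle y$, and $\preceq$ is the order of quadratic forms.

The components of $x\in\mathcal H^p$ are $x^{(1)},\dots,x^{(p)}$, and $x^{(p+1)}:=0$. The same notation is used for operators with values in $\mathcal H^p$. Let $We_j=je_j$, and let $P_K$ project onto the span of $e_1,\dots,e_K$. Both act componentwise on $\mathcal H^p$.

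We fix exponents $\beta>0$, $b>\beta+1/2$ and $a>1/2$ and a constant $R\ge1$, and put
$$\gamma=b/\beta>1,\qquad \alpha=a/\beta .$$
Unless indicated otherwise, the positive constants $c,C$ and those implied by $\lesssim$ and $\asymp$ depend only on $p,a,b,\beta,R$. The threshold $R_0$ in the lower bounds depends only on $p,a,b,\beta$.

### 2.2 Interpolation and regularization

For $\mu>0$, Hölder's inequality gives
$$\|x\|^{1+\mu}\le\|W^{-\mu\beta}x\|\,\|W^\beta x\|^{\mu}.\tag{2.1}$$
This remains true for operators, in either the operator norm or the H-S norm. For operators $V$ of finite rank we also have
$$\|V\|_{(1+1/\mu)}^{1+\mu}\le\|W^{-\mu\beta}V\|_{\mathcal L}\,\|W^\beta V\|_{(1)}^{\mu}.\tag{2.2}$$
This is the three lines theorem for Schatten classes (Gohberg and Krein, 1969, Section III.13), applied to $z\mapsto W^{-\mu\beta+(1+\mu)\beta z}V$. For $\mu\ge1$, the norm on the left dominates the H-S norm.

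We use Tikhonov regularization in a Hilbert scale (Natterer, 1984), with the parameter choice of Cheng and Yamamoto (2000). Let $g:\mathcal H^p\to\mathcal H$ be H-S, let $G$ be bounded on $\mathcal H^p$, and let $\epsilon>0$. Define
$$\mathcal T_\epsilon(g,G)=\operatorname*{argmin}_{\boldsymbol\phi}\Big\{\|g-\boldsymbol\phi G\|_{\mathcal S}^2+\epsilon^2\|W^\beta\boldsymbol\phi^*\|_{\mathcal S}^2\Big\}=g\tilde G^*(\tilde G\tilde G^*+\epsilon^2\mathbb I)^{-1}W^{-\beta},$$
where $\tilde G=W^{-\beta}G$. Suppose that $\|W^\beta\boldsymbol\phi^*\|_{\mathcal S}\le\sqrt pR$, and set $\Delta=\mathcal T_\epsilon(g,G)-\boldsymbol\phi$. Comparing the criterion at the minimizer and at $\boldsymbol\phi$ yields
$$\epsilon^{-1}\|\Delta G\|_{\mathcal S}+\|W^\beta\Delta^*\|_{\mathcal S}\lesssim1+\epsilon^{-1}\|g-\boldsymbol\phi G\|_{\mathcal S}.\tag{2.3}$$

## 3 The fPAR model with dependence within cycles

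### 3.1 Model formulation

Let $1\le p<T$, and let the bounded operators $\phi_{i,k}$ be $T$-periodic in $k$. We consider
$$X_k=\sum_{i=1}^p\phi_{i,k}X_{k-i}+\varepsilon_k,\qquad k\in\mathbb Z.\tag{3.1}$$
The parameter of season $s\in\{1,\dots,T\}$ is $\boldsymbol\phi_s=(\phi_{1,s},\dots,\phi_{p,s}):\mathcal H^p\to\mathcal H$. The companion operators and their products are
$$A_sz=(\boldsymbol\phi_sz,z^{(1)},\dots,z^{(p-1)})^\top,\qquad U_0=\mathbb I,\qquad U_s=A_s\cdots A_1 .$$
Their adjoints act by
$$(A_s^*x)^{(i)}=\phi_{i,s}^*x^{(1)}+x^{(i+1)},\qquad1\le i\le p.\tag{3.2}$$

**Assumption 3.1.** The vectors $\boldsymbol\varepsilon_n=(\varepsilon_{nT+1},\dots,\varepsilon_{nT+T})^\top$ are i.i.d., centered and square integrable. The spectral radius of $U_T$ is less than one.

Throughout, $(X_k)$ is the causal cyclostationary solution of (3.1).

**Example 3.1.** For daily electricity demand with $T=7$, let $\varepsilon_{7n+s}=v_{n,s}+B_sw_n$. Here $v_{n,s}$ is a daily disturbance, $w_n$ is an unobserved weekly effect, and the operators $B_s$ are unknown. Tuesday's innovation is then typically correlated with Monday's curve, but it is independent of the previous week.

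### 3.2 Multivariate representation

Put $Z_{n,s}=(X_{nT+s},\dots,X_{nT+s-p+1})^\top$ and $Z_n=Z_{n,0}$, and let $\mathscr C=\mathbb E[Z_n\otimes Z_n]$. Define $M_{1-i}z=z^{(i)}$ for $1\le i\le p$. For $s\ge1$, set
$$M_s=\boldsymbol\phi_sU_{s-1},\qquad\text{so that}\qquad U_s=(M_s,\dots,M_{s-p+1})^\top.\tag{3.3}$$
Iterating (3.1) through one cycle gives
$$X_{nT+s}=M_sZ_n+\rho_{n,s},\qquad \varepsilon_{nT+s}=\rho_{n,s}-\sum_{i=1}^{\min(p,s-1)}\phi_{i,s}\rho_{n,s-i}.\tag{3.4}$$
The second equation is an invertible linear relation between $\boldsymbol\varepsilon_n$ and $(\rho_{n,s})_{s\le T}$.

We call $\boldsymbol\Phi=(M_1,\dots,M_T)^\top$ the *cycle operator*. Apart from zero columns and the order of the columns, it is the operator $\boldsymbol\Phi$ of Kühnert and Park (2025).

## 4 Properties

### 4.1 Identifiability

Season $s$ is *identified* if every model of period $T$ and order at most $p$ that satisfies Assumption 3.1 and generates the law of $(X_k)$ has the same $\boldsymbol\phi_s$.

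**Theorem 4.1.** *Let Assumption 3.1 hold, and let $\mathscr C$ be injective.*

*(a) Season $s$ is identified if and only if $U_{s-1}$ has dense range.*

*(b) All seasons are identified if and only if $\phi_{p,1},\dots,\phi_{p,T-1}$ have dense range.*

For $p=T-1$, Assumption 5.2 of Kühnert and Park (2025) says that $U_{T-1}$ has dense range. In infinite dimensions, this does not imply the same for the earlier products.

**Example 4.1.** Put $c_0=1/(8p)$ and define the operator $D$ by
$$D^*e_j=c_0j^{-b}e_{2j}.\tag{4.1}$$
Let $T=3$ and $p=2$. Take
$$\phi_{1,1}=c_0\,e_1\otimes e_1,\quad \phi_{2,1}=(\mathbb I-P_1)D,\quad \phi_{2,2}=\phi_{2,3}=D,\quad \phi_{1,2}=\phi_{1,3}=0.$$
Then $U_2^*(x,y)=(c_0P_1y+D^*x,\ D^*(\mathbb I-P_1)y)$. This map is injective, because $e_1$ is orthogonal to the range of $D^*$. However, $\phi_{2,1}^*e_1=0$. Thus season 3 is identified and season 2 is not.

### 4.2 Stability

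We now make the dense range condition quantitative.

**Assumption 4.1.** For all $i\le p$, $s\le T$ and $y\in\mathcal H$,
$$\sum_{j\ge1}j^{2\beta}\|\phi_{i,s}e_j\|^2=\|W^\beta\phi_{i,s}^*\|_{\mathcal S}^2\le R^2,\qquad\|W^{-b}y\|\le R\|\phi_{p,s}^*y\|.$$

The first condition is a Sobolev condition of the type used by Kühnert and Park. The second says that inverting a single highest-lag operator loses at most $b$ derivatives. Define
$$\kappa_s=0\quad(s\le0),\qquad\kappa_s=1+\gamma(\kappa_{s-1}+\dots+\kappa_{s-p})\quad(s\ge1).\tag{4.2}$$

Let $\lambda>1$ be the positive root of $\lambda^p=\gamma(\lambda^{p-1}+\dots+1)$. The sequence $\kappa_s+1/(\gamma p-1)$ solves the homogeneous recursion with positive initial values. By induction, it lies between two positive multiples of $\lambda^s$. Hence $\kappa_s\asymp\lambda^s$ for $s\ge1$.

**Proposition 4.1.** *Under Assumption 4.1, for $1\le s\le T$ and all $x\in\mathcal H^p$ with $\|W^\beta x\|<\infty$,*
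$$\|x\|\le C\,\|U_{s-1}^*x\|^{1/\kappa_s}\,\|W^\beta x\|^{1-1/\kappa_s}.\tag{4.3}$$
*The same inequality holds for operators, with H-S norms.*

An approximation $\hat{\boldsymbol\Phi}=(\hat M_1,\dots,\hat M_T)^\top$ of the cycle operator determines $\hat U_s$ through the second formula in (3.3), with $\hat M_u=M_u$ for $u\le0$.

**Theorem 4.2.** *Let $1\le s\le T$.*

*(a) If Assumption 4.1 holds and $\|\hat{\boldsymbol\Phi}-\boldsymbol\Phi\|_{\mathcal S}\le\epsilon$, then*
$$\big\|\mathcal T_\epsilon(\hat M_s,\hat U_{s-1})-\boldsymbol\phi_s\big\|_{\mathcal S}\le C\epsilon^{1/\kappa_s}.$$

*(b) If $R\ge R_0$ and $0<\epsilon\le1$, there are two models satisfying Assumptions 3.1 and 4.1 such that*
$$\|\boldsymbol\Phi-\boldsymbol\Phi'\|_{\mathcal S}\le\epsilon\qquad\text{and}\qquad\|\boldsymbol\phi_s-\boldsymbol\phi_s'\|_{\mathcal L}\ge c\,\epsilon^{1/\kappa_s}.$$

No extraction algorithm can therefore improve the guarantee in (a) by more than a constant factor.

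## 5 Estimation of the fPAR operators

We observe $X_{1-T},\dots,X_{NT}$, that is, an initial cycle followed by $N$ further cycles.

**Assumption 5.1.** For all $h\ge0$, $k\in\mathbb Z$ and $z\in\mathcal H^p$,
$$\|U_T^h\|_{\mathcal L}\le Re^{-h/R},\quad\mathbb E\|X_k\|^2\le R,\quad\mathbb E\langle Z_0,z\rangle^4\le R\langle\mathscr Cz,z\rangle^2,\quad W^{-2a}\preceq R\,\mathscr C .$$

The last condition is a one-sided link condition, in the spirit of Cardot and Johannes (2010). No spectral gaps are required, and $(e_j)$ need not diagonalize any operator of the model. Let $\mathcal M_T$ be the class of models of period $T$ that satisfy Assumptions 3.1, 4.1 and 5.1.

The exponents in our rates are
$$\nu_1=1+\alpha+\frac1{2\beta},\qquad\nu_2=1+\gamma+\alpha\gamma+\frac{(1-\alpha)_+}{2\beta},\qquad\nu_s=\kappa_s+\alpha(\kappa_s-\kappa_{s-1})\quad(s\ge3).\tag{5.1}$$

### 5.1 Estimation procedure

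Fix a season $s$, and let $\Gamma_u=\mathbb E[Z_n\otimes Z_{n,u}]=U_u\mathscr C$. Given a block of consecutive cycles, let $\hat\Gamma_u$ and $\hat g$ be the averages of $Z_n\otimes Z_{n,u}$ and $Z_n\otimes X_{nT+s}$ over the block. Write $\hat{\mathscr C}=\hat\Gamma_0$. For a bounded operator $J\succeq0$, the estimator with instrument $JZ_n$ is
$$\hat{\boldsymbol\phi}_s(J)=\mathcal T_{N^{-1/2}}\big(\hat gJ,\ \hat\Gamma_{s-1}J\big).\tag{5.2}$$
By $\hat{\boldsymbol\phi}_s(\mathbb I)$ we mean the version computed from all cycles $n=0,\dots,N-1$.

To attain the exact rate, we learn $J$ from the data. Put
$$t=\max(s-2,1),\qquad\delta=N^{-1/(2\nu_s)},\qquad\delta_u=\delta^{\kappa_u},\qquad L=\lceil N^{1/(2\beta)}\log N\rceil,$$
and define the norm
$$|y|^2=\delta_{t-p}^{-2}\|W^\beta y^{(1)}\|^2+\delta_{t+1-p}^{-2}\sum_{i=2}^p\|W^\beta y^{(i)}\|^2.\tag{5.3}$$

**Algorithm 5.1** (with tuning constants $\Lambda,\omega>0$).

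1. Compute $\hat{\mathscr C}$ and $\hat\Gamma_{s-t}$ from the first $\lfloor N/3\rfloor$ of the cycles $n=0,\dots,N-1$.
2. Consider the operators $Q=P_LQP_L\succeq0$ that satisfy $\operatorname{tr}(Q\hat{\mathscr C})\le1$ and
$$\delta_t^{-2}\|y\|^2\le\Lambda^2N\|Q^{1/2}\hat\Gamma_{s-t}^*y\|^2+\omega^2|y|^2\qquad\text{for all }y\in\mathcal H^p.\tag{5.4}$$
They form a closed convex set. Take its element of least H-S norm, or $Q=0$ if the set is empty.
3. Compute $\tilde{\boldsymbol\phi}_s=\hat{\boldsymbol\phi}_s(Q^{1/2})$ from the last $\lfloor N/3\rfloor$ cycles.

Step 2 searches for an instrument that is strong enough and has bounded total variance. Since $s-t\le2$, it involves only $Z_n$ and the first two seasons, however large $s$ is.

### 5.2 Consistency and optimal rates

**Theorem 5.1.** *Let $1\le s\le T$.*

*(a) Let $R\ge R_0$. For every $N\ge1$ and every estimator $\check{\boldsymbol\phi}_s$, there is a Gaussian model in $\mathcal M_T$ under which*
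$$\mathbb P\Big(\|\check{\boldsymbol\phi}_s-\boldsymbol\phi_s\|_{\mathcal S}\ge cN^{-1/(2\nu_s)}\Big)\ge\frac14 .$$

*(b) Uniformly in $T$, in $s$ and over $\mathcal M_T$,*
$$\|\hat{\boldsymbol\phi}_s(\mathbb I)-\boldsymbol\phi_s\|_{\mathcal S}=\mathcal O_{\mathbb P}\Big(N^{-1/(2(1+2\alpha)\kappa_s)}\Big).$$

*(c) Fix $s$ and suppose that*
$$\beta>1\qquad\text{and}\qquad\nu_s<2\beta\,\kappa_{\max(s-2,1)}.\tag{5.5}$$
*Then there are $\Lambda,\omega$, depending only on $s,p,a,b,\beta,R$, such that, uniformly over $\mathcal M_T$,*
$$\|\tilde{\boldsymbol\phi}_s-\boldsymbol\phi_s\|_{\mathcal S}=\mathcal O_{\mathbb P}\big(N^{-1/(2\nu_s)}\big).$$
*For $R\ge R_0$, this rate is minimax optimal. Condition (5.5) holds for all $s$ and $p$ if $(1+\alpha)(1+\gamma)^2\le2\beta$.*

Parts (a) and (b) do not require (5.5). Because their constants are uniform, they determine how far into a long cycle estimation can reach.

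**Corollary 5.1.** *Let $R\ge R_0$, and let $s_N\le T_N$ be arbitrary sequences with $T_N>p$. An estimator of $\boldsymbol\phi_{s_N}$ that is uniformly consistent over $\mathcal M_{T_N}$ in H-S norm exists if and only if*
$$s_N-\frac{\log\log N}{\log\lambda}\longrightarrow-\infty .$$
*In that case, $\hat{\boldsymbol\phi}_{s_N}(\mathbb I)$ is such an estimator.*

**Example 5.1.** Let $T=7$, $p=3$, $a=1$, $\beta=4$ and $b=5$. Then (5.5) holds for every season, and the minimax rate is $N^{-1/(2\nu_s)}$ with the following values.

| $s$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $2\nu_s$ | 2.75 | 5.31 | 11.53 | 25.95 | 55.25 | 117.91 | 250.88 |

**Remark 5.1.**

(a) Suppose that all $\phi_{i,s}$ are diagonal in $(e_j)$. On the $j$th coordinates, $A_s$ is then a $p\times p$ matrix with bounded entries and determinant of modulus at least $j^{-b}/R$. Hence $\|W^{-(s-1)b}x\|\le C^s\|U_{s-1}^*x\|$. By (2.1), inequality (4.3) holds with $1+(s-1)\gamma$ in place of $\kappa_s$. So do Theorems 4.2(a) and 5.1(b), with the same proofs, and every season $s_N=o(\log N)$ is estimable. The much larger loss in the general case arises because each season can move information to higher frequencies.

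(b) Theorem 5.1(a) uses the freedom of the covariance within a cycle. It does not apply when the innovations are known to be uncorrelated within cycles, since regression on the immediate past is then valid.

(c) The rate for $s=1$ is the familiar rate $N^{-\beta/(2\beta+2a+1)}$ of functional linear regression (cf. Cardot and Johannes, 2010).

## 6 Estimation in fPARMA models

Now add $\sum_{j=1}^q\psi_{j,k}\varepsilon_{k-j}$ to the right side of (3.1), where $1\le q<T$. Let $\mathbf B$ and $\mathbf F$ be the $T\times T$ operator matrices whose nonzero entries are
$$\mathbf B_{s,s-i}=\phi_{i,s}\quad(i<s),\qquad\mathbf F_{s,T+s-i}=\phi_{i,s}\quad(i\ge s).$$
Define $\mathbf B_\psi$ and $\mathbf F_\psi$ in the same way from the $\psi_{j,s}$. The full cycles $\boldsymbol X_n=(X_{nT+1},\dots,X_{nT+T})^\top$ satisfy
$$\boldsymbol X_n=\boldsymbol\Phi\boldsymbol X_{n-1}+\boldsymbol\Delta_0\boldsymbol\varepsilon_n+\boldsymbol\Delta_1\boldsymbol\varepsilon_{n-1}.$$
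Here the cycle operator is written as a $T\times T$ matrix, and
$$\boldsymbol\Phi=(\mathbb I-\mathbf B)^{-1}\mathbf F,\qquad\boldsymbol\Delta_0=(\mathbb I-\mathbf B)^{-1}(\mathbb I+\mathbf B_\psi),\qquad\boldsymbol\Delta_1=(\mathbb I-\mathbf B)^{-1}\mathbf F_\psi .$$

Kühnert and Park treat $T=2$ and $p=q=1$ under the restriction $\boldsymbol\Delta_0=\mathbb I$. In general, $\boldsymbol\Delta_0$ is unit lower triangular and hence invertible. Thus $(\boldsymbol X_n)$ is a standard fARMA$(1,1)$ process with moving average operator $\boldsymbol\Theta=\boldsymbol\Delta_1\boldsymbol\Delta_0^{-1}$. As they do, we take estimates of the cycle-level coefficients as given.

**Corollary 6.1.** *Suppose that $(\phi_{i,s})$ satisfies Assumption 4.1, and that the dual array $\phi^\circ_{j,s}=-\psi^*_{j,T+1-s+j}$ satisfies it with order $q$. Let $\kappa^\circ_s$ be the numbers (4.2) for order $q$. From approximations of $\boldsymbol\Phi$ and $\boldsymbol\Theta$ with H-S errors at most $\epsilon\le1$, all $\psi_{j,s}$ can be reconstructed with H-S error at most $C_{T}\,\epsilon^{1/(\kappa_T\kappa^\circ_T)}$, where $C_T$ also depends on $T$.*

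We do not claim that this exponent is optimal.

## 7 Proofs

### 7.1 Identifiability and stability

**Proof of Theorem 4.1.** (a) By (3.4), $M_u\mathscr C=\mathbb E[Z_n\otimes X_{nT+u}]$. Since $\mathscr C$ has dense range, the law of the process determines all $M_u$, and hence all $U_u$. If $U_{s-1}$ has dense range, then (3.3) determines $\boldsymbol\phi_s$.

Otherwise, choose $x\ne0$ with $U_{s-1}^*x=0$ and replace $\boldsymbol\phi_s$ by $\boldsymbol\phi_s+x\otimes e_1$. No $M_u$ or $U_u$ changes. Keep the variables $\rho_{n,u}$, and define new innovations by the second equation in (3.4). The new model satisfies Assumption 3.1 and has the same solution.

(b) By (3.2), $A_u^*$ is injective if and only if $\phi_{p,u}^*$ is. Since $U_u^*=U_{u-1}^*A_u^*$, the operators $U_1^*,\dots,U_{T-1}^*$ are all injective if and only if $A_1^*,\dots,A_{T-1}^*$ are. ∎

The next lemma is a discrete analogue, with delay, of the logarithmic convexity method for ill-posed evolution equations (see Payne, 1975). Fix $s$ and $x\in\mathcal H^p$ with $\|W^\beta x\|<\infty$. Put
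$$x_1=x,\qquad x_{u+1}=A_{s-u}^*x_u\quad(1\le u<s).\tag{7.1}$$
Then $x_s=U_{s-u}^*x_u$ for $1\le u\le s$. Let $m_u=\|x_u\|$ for $u\ge1$, and $m_u=\|W^\beta x\|$ for $u\le0$.

**Lemma 7.1.** *Under Assumption 4.1, for $1\le t\le s$, $1\le i\le p$ and $0<\delta\le1$,*
$$\|W^\beta x_t^{(i)}\|\lesssim\max_{t-p+i-1\le u<t}m_u,\tag{7.2}$$
$$\max_{u\le t}\delta^{-\kappa_u}m_u\le\max\big\{m_0,\ (C_1/\delta)^{\kappa_t}m_t\big\}.\tag{7.3}$$

*Proof.* By iterating (3.2), $x_t^{(i)}$ is a sum of at most $p$ terms of the form $\phi_{j,s-u}^*x_u^{(1)}$, with $\max(1,t-p+i-1)\le u<t$. If $t-p+i-1\le0$, one component of $x$ is added. The Sobolev bound now gives (7.2).

Let $1\le u<s$ and $\bar m_u=\max_{u-p\le v<u}m_v$. Since $x_{u+1}^{(p)}=\phi_{p,s-u}^*x_u^{(1)}$, we have $\|W^{-b}x_u^{(1)}\|\le Rm_{u+1}$. By (2.1) and (7.2),
$$\|x_u^{(1)}\|^{1+\gamma}\lesssim m_{u+1}\bar m_u^\gamma .$$
Moreover, (3.2) and (7.2) give $m_u\lesssim\|x_u^{(1)}\|+m_{u+1}$ and $m_{u+1}\lesssim m_u\lesssim\bar m_u$. Hence, for some $C_0\ge1$,
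$$m_u^{1+\gamma}\le C_0\,m_{u+1}\,\bar m_u^{\gamma}.\tag{7.4}$$

Put $\sigma_u=\sum_{v<u}\kappa_v$. For $u\ge1$, the recursion (4.2) implies
$$\kappa_{u+1}+\gamma\kappa_{u-p}=(1+\gamma)\kappa_u,\qquad\sigma_{u+1}+\gamma\sigma_{u-p}=(1+\gamma)\sigma_u+1.\tag{7.5}$$
The weights $w_u=\delta^{\kappa_u}(2C_0)^{-\sigma_u}$ are nonincreasing and equal one for $u\le0$. By (7.5), they satisfy $C_0w_{u+1}w_{u-p}^\gamma=w_u^{1+\gamma}/2$ for $u\ge1$.

Let $\Omega=\max_{u\le t}m_u/w_u$, which we may assume to be positive. If this maximum were attained at some $1\le u<t$, then (7.4) would give
$$(\Omega w_u)^{1+\gamma}\le C_0\,\Omega w_{u+1}(\Omega w_{u-p})^\gamma=\tfrac12(\Omega w_u)^{1+\gamma},$$
which is impossible. Thus $\Omega=\max\{m_0,m_t/w_t\}$. Finally, $\kappa_{v+1}\ge\gamma\kappa_v$ implies $\sigma_t\le\kappa_t/(\gamma-1)$. This proves (7.3) with $C_1=(2C_0)^{1/(\gamma-1)}$. ∎

**Proof of Proposition 4.1.** Normalize $m_0=1$, and let $\delta>C_1m_s^{1/\kappa_s}$. If $\delta\le1$, then (7.3) with $t=s$ gives $m_1\le\delta$. If $\delta>1$, this bound is trivial. Hence $m_1\le C_1m_s^{1/\kappa_s}$. For operators, square (4.3), sum over an orthonormal basis of the domain, and use Hölder's inequality. ∎

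**Proof of Theorem 4.2(a).** We have $\|\hat U_{s-1}-U_{s-1}\|_{\mathcal S}\le\epsilon$, and so $\|\hat M_s-\boldsymbol\phi_s\hat U_{s-1}\|_{\mathcal S}\lesssim\epsilon$. By (2.3), the error $\Delta$ satisfies $\|W^\beta\Delta^*\|_{\mathcal S}\lesssim1$ and $\|\Delta\hat U_{s-1}\|_{\mathcal S}\lesssim\epsilon$. It follows that $\|\Delta U_{s-1}\|_{\mathcal S}\lesssim\epsilon$. Now apply Proposition 4.1 to $\Delta^*$. ∎

### 7.2 Lower bounds

Fix $s$ and $0<\delta\le c_1:=c_0/(p+1)$, and write $\delta_u=\delta^{\kappa_u}$. Let $\mathcal H_o$ be the closed span of $e_3,e_5,e_7,\dots$. It is orthogonal to $e_1$ and to the range of $D^*$ in (4.1).

We start from $\phi_{p,u}=D$ and $\phi_{i,u}=0$ for $i<p$, in all seasons. In seasons $u<s$, we change the adjoints on certain vectors $e_k$ with $k\in\{5,9,13,\dots\}$, giving them values in $\mathcal H_o$. In season $s$, we set
$$\boldsymbol\phi_s^\theta=\boldsymbol\phi_s+\sum_j\theta_j\,x^{[j]}\otimes e_1,\qquad\theta\in\{0,1\}^d,$$
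where the $d$ vectors $x^{[j]}\in\mathcal H_o^p$ have disjoint supports and equal norms. We use two such families.

*Family I (any $s$, with $d=1$).* For $1\le u<s$, let $k_u$ be the least integer congruent to $1$ modulo $4$ that exceeds $(\delta_{u-p}/\delta_u)^{1/\beta}$, and put $f_u=e_{k_u}$. Put $f_u=0$ for $u\ge s$.

Let $\ell$ be the least integer congruent to $3$ modulo $4$ that exceeds $(\delta_{s-1}/\delta_s)^{1/\beta}$, and put $h_s=e_\ell$. For $u<s$, put $h_u=e_3$ if $p\ge2$, and $h_u=0$ if $p=1$. By these choices and (7.5),
$$k_u^{-b}\le\delta_{u+1}/\delta_u,\qquad\delta_uk_u^\beta\le5^\beta\delta_{u-p},\qquad\delta_s\ell^\beta\le5^\beta\delta_{s-1}.\tag{7.6}$$

For $1\le u<s$, make the changes
$$\phi_{p,s-u}^*f_u=\frac{c_0\delta_{u+1}h_{u+1}+\delta_{u+p}f_{u+p}}{\delta_u},\qquad\phi_{p-1,s-u}^*f_u=-c_0h_u\quad(\text{if }p\ge2).$$
The first of these vectors has norm at least $c_0\delta_{u+1}/\delta_u\ge c_0k_u^{-b}$ and at most $2\delta$. By (7.6), its image under $W^\beta$ has norm at most $2\cdot5^\beta$.

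Consider the vectors
$$x_u=(\delta_uf_u,\dots,\delta_{u+p-1}f_{u+p-1})^\top+(0,\dots,0,c_0\delta_uh_u)^\top,\qquad1\le u\le s.$$
By (3.2), they satisfy the recursion (7.1). Indeed, $x_u^{(1)}=\delta_uf_u$ for $u<s$, and when $p\ge2$ the term $c_0\delta_uh_u$ is cancelled by $\phi_{p-1,s-u}^*x_u^{(1)}$.

Take $x^{[1]}=x_1$. Then $\|W^\beta x_1\|\le(p+1)5^\beta$, $\|x_1\|\ge c_0\delta$ and $\sum_i\|x_1^{(i)}\|\le(p+1)\delta$. Furthermore,
$$U_{s-1}^*x_1=(0,\dots,0,c_0\delta_se_\ell)^\top,\qquad\|W^{-a}U_{s-1}^*x_1\|\le\delta^{\kappa_s+\alpha(\kappa_s-\kappa_{s-1})}.\tag{7.7}$$

*Family II ($s=1$, or $s=2$ and $\alpha<1$).* Let $d=K=\lceil\delta^{-1/\beta}\rceil$ and
$$x^{[j]}=\delta K^{-1/2}(e_{4j+1},0,\dots,0)^\top,\qquad K\le j<2K.$$
Then $\sum_j\|W^\beta x^{[j]}\|^2\le16^{2\beta}$. For $s=1$, we have $\|W^{-a}x^{[j]}\|\le\delta K^{-1/2-a}\le\delta^{\nu_1}$.

For $s=2$, put $K'=\lceil K^{(2b-1)/(2\beta)}\rceil\ge K$ and make the changes
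$$\phi_{p,1}^*e_{4j+1}=c_0K^{-b}e_{4(K'+j)+3},\qquad K\le j<2K.$$
They contribute at most $K^{1-2b}(12K')^{2\beta}\le24^{2\beta}$ to $\|W^\beta\phi_{p,1}^*\|_{\mathcal S}^2$. Also,
$$\|W^{-a}U_1^*x^{[j]}\|\le\delta K^{-1/2-b}(K')^{-a}\le\delta^{\nu_2}.$$

*Common properties.* In both families, each $\phi_{p,u}^{\theta*}$ maps the $e_j$ to orthogonal vectors of norm at least $c_0j^{-b}$. Moreover, $W^\beta D^*$ is H-S because $b>\beta+1/2$. With the bounds above, Assumption 4.1 therefore holds for $R\ge R_0$.

In every season, $\sum_i\|\phi_{i,u}^\theta\|_{\mathcal L}\le2c_0$. By induction, $\|M_u^\theta\|_{\mathcal L}\le2c_0$ for $u\ge1$, and so $\|U_T^\theta\|_{\mathcal L}\le1/4$.

Finally, $\phi_{i,u}^\theta e_1=0$ for all $i$ and $u$. Consequently, each $M_u^\theta$ with $u\ge1$ vanishes on $(\mathbb Re_1)^p$, and
$$M_u^\theta=M_u^0\quad(u\ne s),\qquad M_s^\theta=M_s^0+\sum_j\theta_j\,(U_{s-1}^*x^{[j]})\otimes e_1.\tag{7.8}$$

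**Proof of Theorem 4.2(b).** Use Family I with $\delta=c_1\epsilon^{1/\kappa_s}$. By (7.7) and (7.8), the two cycle operators differ by $c_0\delta^{\kappa_s}\le\epsilon$ in H-S norm. The operators of season $s$ differ by $\|x_1\|\ge c_0\delta$ in operator norm. ∎

**Proof of Theorem 5.1(a).** Let $\delta=c_1N^{-1/(2\nu_s)}$. Use Family II where it is defined, and Family I otherwise. In each case,
$$\sum_j\|x^{[j]}\|^2\ge c_0^2\delta^2,\qquad\|W^{-a}U_{s-1}^*x^{[j]}\|\le\delta^{\nu_s}.$$
Let the $\rho_{n,u}$ be independent centered Gaussian variables with covariance $W^{-2a}$. For each $\theta$, define the process and its innovations by (3.4). Then $\mathscr C\succeq W^{-2a}$. The bounds on $M_u^\theta$ and $U_T^\theta$ give the rest of Assumption 5.1, so all these models lie in $\mathcal M_T$ for $R\ge R_0$.

Call $k>1$ *unchanged* if no adjoint was modified on $e_k$. All even $k$ are unchanged. Let $v_k$ be the largest standard deviation of $\langle X_u,e_k\rangle$ over $u$. For unchanged $k$, (3.1) reads
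$$\langle X_u,e_k\rangle=c_0k^{-b}\langle X_{u-p},e_{2k}\rangle+\langle\varepsilon_u,e_k\rangle .$$
By (3.4), the last term has standard deviation at most $2k^{-a}$. Thus $v_k\le c_0v_{2k}+2k^{-a}$, and iteration gives $v_k\le4k^{-a}$. Each $U_{s-1}^*x^{[j]}$ has a single nonzero coordinate, whose index is unchanged. Therefore
$$\mathbb E\langle Z_n,U_{s-1}^*x^{[j]}\rangle^2\le16\,\delta^{2\nu_s}.$$

Let $\mathcal G$ be generated by all coordinates of all $\rho_{n,u}$, $n\in\mathbb Z$, except the standard normal variables $\langle\rho_{n,s},e_1\rangle$. Recall (7.8), and that the $e_1$-coordinates do not feed back into the process. It follows that all coordinates of the process other than $\langle X_{nT+s},e_1\rangle$ are $\mathcal G$-measurable and do not depend on $\theta$.

Reveal $\mathcal G$ to the statistician. The remaining data are then equivalent to the $N+1$ variables
$$\sum_j\theta_j\langle Z_n,U_{s-1}^*x^{[j]}\rangle+\langle\rho_{n,s},e_1\rangle,\qquad-1\le n<N,$$
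whose regressors are $\mathcal G$-measurable. Changing one coordinate of $\theta$ gives a Kullback–Leibler divergence of at most
$$8(N+1)\delta^{2\nu_s}\le16c_1^2\le1/16 .$$
By Pinsker's inequality, the total variation distance is at most $1/5$.

Assouad's lemma (Tsybakov, 2009, Theorem 2.12) states that if neighboring laws have total variation distance at most $\tau$, then every estimator of $\theta$ has maximal expected Hamming error at least $d(1-\tau)/2$. Apply it to the $\hat\theta$ for which $\boldsymbol\phi_s^{\hat\theta}$ is closest to $\check{\boldsymbol\phi}_s$. For some $\theta$, the Hamming error has mean at least $2d/5$. It is therefore at least $d/5$ with probability at least $1/4$. On that event,
$$\|\check{\boldsymbol\phi}_s-\boldsymbol\phi_s^\theta\|_{\mathcal S}\ge\tfrac12\|\boldsymbol\phi_s^{\hat\theta}-\boldsymbol\phi_s^\theta\|_{\mathcal S}\ge c_0\delta/5.\qquad∎$$

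### 7.3 Upper bounds

Let $\xi=\hat g-\boldsymbol\phi_s\hat\Gamma_{s-1}$. This is the average of $Z_n\otimes\varepsilon_{nT+s}$.

**Lemma 7.2.** *Let $J\succeq0$ be bounded, deterministic and nonzero, and put $v_J^2=\mathbb E\|JZ_0\|^2$. For models in $\mathcal M_T$ and averages over $N'$ consecutive cycles,*
$$\mathbb E\|\xi J\|_{\mathcal S}^2\le\frac{Cv_J^2}{N'},\qquad\mathbb E\|(\hat\Gamma_u-\Gamma_u)J\|_{\mathcal S}^2\le\frac{C^{u+1}v_J^2}{N'},$$
$$\mathbb E\|J(\hat{\mathscr C}-\mathscr C)J\|_{\mathcal S}^2\le\frac{Cv_J^4}{N'}\log\Big(2+\frac{\|J\|_{\mathcal L}}{v_J}\Big).$$

*Proof.* The summands of $\xi J$ are martingale differences with independent factors, and $\mathbb E\|\varepsilon_k\|^2\le C$ by (3.1). This gives the first bound.

By expanding in a basis, the fourth moment condition yields $\mathbb E\|GZ_0\|^4\le R(\mathbb E\|GZ_0\|^2)^2$ for every bounded $G$. Let $J'\in\{J,\mathbb I\}$ and $S_n=JZ_n\otimes J'Z_n$. The difference $Z_h-U_T^hZ_0$ is centered and independent of $Z_0$. Hence $\mathbb E\|GU_T^hZ_0\|^2\le\mathbb E\|GZ_0\|^2$, and
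$$\big|\mathbb E\langle S_0-\mathbb ES_0,S_h\rangle_{\mathcal S}\big|=\big|\mathbb E\langle S_0-\mathbb ES_0,\ JU_T^hZ_0\otimes J'U_T^hZ_0\rangle_{\mathcal S}\big|\lesssim v_J^2v_{J'}\min\big\{v_{J'},\|J'\|_{\mathcal L}e^{-h/R}\big\}.$$
Summing over $h$ with $J'=J$ gives the third bound. With $J'=\mathbb I$, it gives the second bound for $u=0$.

For general $u$, the operator $\hat\Gamma_u-\Gamma_u$ equals $U_u(\hat{\mathscr C}-\mathscr C)$ plus the average of $Z_n\otimes(Z_{n,u}-U_uZ_n)$. Here $\|U_u\|_{\mathcal L}\le C^u$, and the average is treated like $\xi$. ∎

**Proof of Theorem 5.1(b).** Let $\Delta=\hat{\boldsymbol\phi}_s(\mathbb I)-\boldsymbol\phi_s$ and $V=U_{s-1}^*\Delta^*$. By (2.3) and Lemma 7.2, there is a random variable $\Xi$, bounded in probability uniformly in $N$, $s$, $T$ and the model, such that
$$\|W^\beta\Delta^*\|_{\mathcal S}\le\Xi,\qquad\|\mathscr CV\|_{\mathcal S}=\|\Delta\Gamma_{s-1}\|_{\mathcal S}\le C^s\,\Xi\,N^{-1/2}.$$
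By (3.2), $\|W^\beta V\|_{\mathcal S}\le C^s\Xi$. The link condition gives $\|W^{-a}V\|_{\mathcal S}^2\le R\|\mathscr CV\|_{\mathcal S}\|V\|_{\mathcal S}$. Combining this with (2.1), we obtain
$$\|V\|_{\mathcal S}^{1+2\alpha}\le R\,\|\mathscr CV\|_{\mathcal S}\,\|W^\beta V\|_{\mathcal S}^{2\alpha}.$$
Thus $\|V\|_{\mathcal S}\le C^s\Xi N^{-1/(2+4\alpha)}$. Proposition 4.1 completes the proof, since $\kappa_s\ge s$ keeps $C^{s/\kappa_s}$ bounded. ∎

For the exact rate, we need to bound an H-S norm by an operator norm. For $s\ge3$, two seasons of H-S smoothing achieve this without any loss from the dimension. If $Y:\mathbb R^k\to\mathcal H^p$ has columns $y_1,\dots,y_k$, we write $|Y|^2=\sum_j|y_j|^2$, with the norm (5.3).

**Lemma 7.3.** *Let Assumption 4.1 hold, and let $t=\max(s-2,1)$. For every $\omega_0\in(0,1)$ there is a constant $\Lambda_0$ such that, for all $0<\delta\le1$, all $k$ and all $Y$ with $|Y|<\infty$,*
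$$\delta_t^{-1}\|Y\|_{\mathcal S}\le\Lambda_0\,\delta^{-\nu_s}\|W^{-a}U_{s-t}^*Y\|_{\mathcal L}+\omega_0|Y|.$$

*Proof.* Put $\epsilon=\delta^{\nu_s}$. For $0<\eta<1$, suppose that
$$\|Y\|_{\mathcal S}\le\delta_t,\qquad|Y|\le1,\qquad\|W^{-a}U_{s-t}^*Y\|_{\mathcal L}\le\eta\epsilon.\tag{7.9}$$
We claim that $\|Y\|_{\mathcal S}=o(\delta_t)$. In this proof, $o(\cdot)$ refers to $\eta\to0$ and is uniform in $\delta$, $Y$ and the operators.

The claim implies the lemma. Indeed, choose $\eta$ so that (7.9) forces $\|Y\|_{\mathcal S}\le\omega_0\delta_t$. Rescale any $Y\neq0$ so that (7.9) holds with at least one equality. The first relation cannot be an equality, so the lemma follows with $\Lambda_0=1/\eta$.

For $s\ge2$, put $V=A_{s-t}^*Y$. It is then enough to prove
$$\|V\|_{\mathcal S}=o(\delta_t),\qquad\|V^{(p)}\|_{\mathcal S}=o(\delta_{t+1}).\tag{7.10}$$
To see this, note that $V^{(p)}=\phi_{p,s-t}^*Y^{(1)}$. By (2.1) and (7.5),
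$$\|Y^{(1)}\|_{\mathcal S}^{1+\gamma}\le R\|V^{(p)}\|_{\mathcal S}\,\delta_{t-p}^\gamma=o(\delta_t^{1+\gamma}).$$
The other components are $Y^{(i+1)}=V^{(i)}-\phi_{i,s-t}^*Y^{(1)}$, and they are $o(\delta_t)$ as well.

*The case $s\ge3$.* Here $V=A_2^*Y$. Put $F=A_1^*V$ and $\varrho=\delta_{t+1}/\delta_{t+1-p}$, so that $\varrho\le\delta_{t+1}/\delta_t\le1$. By (5.1) and (7.5),
$$\delta_{t+2}=\delta_{t+1}\varrho^\gamma,\qquad\epsilon=\delta_{t+2}^{1+\alpha}\delta_{t+1}^{-\alpha}=\delta_{t+1}\varrho^{\gamma(1+\alpha)}.\tag{7.11}$$
By (3.2) and (7.9),
$$\|V\|_{\mathcal S}\lesssim\delta_t,\qquad\|W^\beta V\|_{\mathcal S}+\|W^\beta F\|_{\mathcal S}\lesssim\delta_{t+1-p},\qquad\|W^{-a}F\|_{\mathcal L}\le\eta\epsilon .$$

We first bound operator norms. Write $\|V^{(1)}\|_{\mathcal L}=v\delta_{t+1}$ and $\|F^{(p)}\|_{\mathcal L}=w\delta_{t+2}$, and recall that $F^{(p)}=\phi_{p,1}^*V^{(1)}$. Apply (2.1) to $F^{(p)}$ with $\mu=\alpha$, and to $V^{(1)}$ with $\mu=\gamma$. With Assumption 4.1 and (7.11), this gives
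$$w^{1+\alpha}\lesssim\eta v^\alpha,\qquad v^{1+\gamma}\lesssim w .$$
Hence $v=o(1)$ and $w=o(1)$. Also,
$$\|F\|_{\mathcal L}^{1+\alpha}\lesssim\eta\epsilon\,\delta_{t+1-p}^\alpha\le\eta\,\delta_{t+1}^{1+\alpha}.$$
Since $V^{(i+1)}=F^{(i)}-\phi_{i,1}^*V^{(1)}$, we conclude that $\|V\|_{\mathcal L}=o(\delta_{t+1})$.

As $W^{-b}$ is H-S, (2.1) now gives
$$\|V\|_{\mathcal S}^{1+\gamma}\lesssim\|V\|_{\mathcal L}\,\delta_{t-p}^\gamma=o(\delta_t^{1+\gamma}).$$
This is the first part of (7.10).

For the second part, suppose first that $p=1$. Then $\|W^\beta V\|_{(1)}\le R\|Y\|_{\mathcal S}$ and $\|W^{-b}V\|_{\mathcal L}\le Rw\delta_{t+2}$. By (2.2) with $\mu=\gamma$,
$$\|V\|_{\mathcal S}^{1+\gamma}\lesssim w\,\delta_{t+2}\delta_t^\gamma=w\,\delta_{t+1}^{1+\gamma}.$$

If $p\ge2$, we use
$$F^{(p-1)}=\phi_{p-1,1}^*V^{(1)}+V^{(p)},\qquad V^{(p)}=\phi_{p,2}^*Y^{(1)}.$$
These identities show that $\|W^\beta F^{(p-1)}\|_{(1)}\lesssim\delta_t$. Let $\mu=\max(\alpha,1)$, so that $\mu\le\gamma(1+\alpha)$. By (2.2) and (7.11),
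$$\|F^{(p-1)}\|_{\mathcal S}^{1+\mu}\lesssim\eta\epsilon\,\delta_t^\mu\le\eta\,\delta_{t+1}^{1+\mu}.$$
Moreover, $\|\phi_{p-1,1}^*V^{(1)}\|_{\mathcal S}\le Rv\delta_{t+1}$. This proves (7.10).

*The cases $s=1,2$.* Here $t=1$ and $|Y|=\|W^\beta Y\|_{\mathcal S}$. Let $K=\lceil\eta^{-1}\delta^{-1/\beta}\rceil$, and let $\Pi$ project onto $(\ker P_KY)^\perp$. Then
$$\|Y(\mathbb I-\Pi)\|_{\mathcal S}\le\|(\mathbb I-P_K)Y\|_{\mathcal S}\le\eta^\beta\delta,$$
and $Y\Pi$ satisfies (7.9). We may therefore assume that $Y$ has rank at most $pK$.

For $V=U_{s-1}^*Y$, inequality (2.1) and $\nu_s\ge\nu_1$ give
$$\|V\|_{\mathcal S}^{1+\alpha}\lesssim K^{1/2}\eta\epsilon\lesssim\eta^{1/2}\delta^{1+\alpha}.$$
This settles $s=1$, and it gives the first part of (7.10) for $s=2$.

For $s=2$ we also have $\|W^\beta V^{(p)}\|_{(1)}\le R\delta$. Apply (2.2) with $\mu=\alpha$, and compare Schatten norms at rank $pK$. We obtain
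$$\|V^{(p)}\|_{\mathcal S}^{1+\alpha}\lesssim K^{(1-\alpha)_+/2}\,\eta\epsilon\,\delta^\alpha\lesssim\eta^{1/2}\delta^{(1+\gamma)(1+\alpha)}=\eta^{1/2}\delta_2^{1+\alpha}.$$
This is the second part of (7.10). ∎

We turn Lemma 7.3 into an instrument by the argument behind Pietsch's domination theorem. It uses Ky Fan's lemma (Diestel et al., 1995, Chapter 9) in the following form. Let $\mathcal F$ be a convex set of continuous affine functions on a compact convex set $\mathcal Q$. If each $f\in\mathcal F$ is nonnegative somewhere, then all $f\in\mathcal F$ are nonnegative at a common point.

**Proof of Theorem 5.1(c).** In this proof, constants may depend on $s$, and limits are uniform over $\mathcal M_T$ as $N\to\infty$. Put $\epsilon=N^{-1/2}=\delta^{\nu_s}$. By Lemma 7.1, there is $C_2\ge1$ such that every sequence (7.1) satisfies
$$\delta^{-1}\|x\|+|x_t|\le C_2\big(\|W^\beta x\|+\delta_t^{-1}\|x_t\|\big).\tag{7.12}$$
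We take $\omega=1/(4C_2)$.

*Step 1: a good event.* Let $B=(P_L\mathscr CP_L)^{-1/2}$ on the range of $P_L$, extended by zero. Then $v_B^2=pL$ and $\|B\|_{\mathcal L}\lesssim L^a$. Let $\mathcal A$ be the event that the averages from the first block satisfy
$$\|B(\hat{\mathscr C}-\mathscr C)B\|_{\mathcal L}\le\tfrac12,\qquad\|(\hat\Gamma_{s-t}-\Gamma_{s-t})B\|_{\mathcal L}\le\sqrt{L/N}\,\log N.\tag{7.13}$$
By Lemma 7.2 and $\beta>1$, we have $\mathbb P(\mathcal A)\to1$. Since $\nu_s<2\beta\kappa_t$, the last bound in (7.13) is $o(\epsilon/\delta_t)$.

*Step 2: the constraints are feasible on $\mathcal A$.* For $z\in\mathcal H^p$, project $\langle Z_0,z\rangle$ in $L^2$ onto the span of the coordinates of $P_LZ_0$. The projection has norm $\|B\mathscr Cz\|$, and the residual has norm at most $\|\mathscr C^{1/2}(\mathbb I-P_L)z\|$. Hence
$$\|W^{-a}z\|\lesssim\|\mathscr C^{1/2}z\|\lesssim\|B\mathscr Cz\|+L^{-\beta}\|W^\beta z\|.$$
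We have $L^{-\beta}=o(\epsilon)$, $\Gamma_{s-t}^*=\mathscr CU_{s-t}^*$ and $\|W^\beta U_{s-t}^*y\|\lesssim|y|$. On $\mathcal A$, it follows that
$$\|W^{-a}U_{s-t}^*Y\|_{\mathcal L}\le C\|B\hat\Gamma_{s-t}^*Y\|_{\mathcal L}+o(\epsilon)\big(\delta_t^{-1}\|Y\|_{\mathcal S}+|Y|\big).$$
Insert this into Lemma 7.3 with $\omega_0=\omega/4$, absorb the small terms, and square. For a suitable constant $\Lambda$, all large $N$ and all $Y$, we get
$$\delta_t^{-2}\|Y\|_{\mathcal S}^2\le\tfrac12\Lambda^2N\|B\hat\Gamma_{s-t}^*Y\|_{\mathcal L}^2+\omega^2|Y|^2.\tag{7.14}$$

On $\mathcal A$, the set $\mathcal Q=\{Q=P_LQP_L\succeq0:\operatorname{tr}(Q\hat{\mathscr C})\le1\}$ is compact and convex. The affine functions
$$f_Y(Q)=\Lambda^2N\|Q^{1/2}\hat\Gamma_{s-t}^*Y\|_{\mathcal S}^2+\omega^2|Y|^2-\delta_t^{-2}\|Y\|_{\mathcal S}^2$$
form a convex cone, since adding two of them amounts to concatenating columns.

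Given $Y$, let $v$ be a leading unit left singular vector of $B\hat\Gamma_{s-t}^*Y$. Then $Q=\frac12Bv\otimes Bv$ lies in $\mathcal Q$, and $f_Y(Q)\ge0$ by (7.14). Ky Fan's lemma provides a single $Q\in\mathcal Q$ that satisfies (5.4).

*Step 3: the selected instrument is strong.* Let $Q$ be the choice of the algorithm, and put $J=Q^{1/2}$. On $\mathcal A$ we have $\operatorname{tr}(Q\mathscr C)\le2$, and therefore $\|Jz\|\le\sqrt2\|Bz\|$ for all $z$. By (5.4) and (7.13), for large $N$,
$$\delta_t^{-1}\|y\|\le2\Lambda\sqrt N\,\|J\Gamma_{s-t}^*y\|+2\omega|y|.$$
Take $y=x_t$ from (7.1), so that $\Gamma_{s-t}^*x_t=\Gamma_{s-1}^*x$. Since $2\omega C_2=1/2$, (7.12) gives
$$\delta_t^{-1}\|x_t\|\le4\Lambda\sqrt N\|J\Gamma_{s-1}^*x\|+\|W^\beta x\|.$$
A second use of (7.12) bounds $\delta^{-1}\|x\|$ by a constant times the right side. Let $\Delta=\tilde{\boldsymbol\phi}_s-\boldsymbol\phi_s$. Taking $x=\Delta^*e_j$, squaring and summing over $j$, we obtain on $\mathcal A$
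$$\|\Delta\|_{\mathcal S}\lesssim\delta\big(\sqrt N\|\Delta\Gamma_{s-1}J\|_{\mathcal S}+\|W^\beta\Delta^*\|_{\mathcal S}\big).\tag{7.15}$$

*Step 4: the last block.* From now on, averages refer to the last block. Let $N'=\lfloor N/3\rfloor$, and replace the $\boldsymbol\varepsilon_n$ with $n<N'$ by independent copies. This makes the last block independent of $J$ and $\mathcal A$ without changing its law. It changes $\xi$ and $\hat\Gamma_{s-1}$ by $\mathcal O(e^{-N'/R})$ in expected H-S norm.

On $\mathcal A$ we have $\|J\|_{\mathcal L}\lesssim L^a$, so these changes are negligible, and $\operatorname{tr}(J^2\mathscr C)\le2$. Lemma 7.2, applied conditionally on $J$, therefore gives
$$\|\xi J\|_{\mathcal S}+\|(\hat\Gamma_{s-1}-\Gamma_{s-1})J\|_{\mathcal S}=\mathcal O_{\mathbb P}(N^{-1/2}).$$
By (2.3), $\sqrt N\|\Delta\hat\Gamma_{s-1}J\|_{\mathcal S}+\|W^\beta\Delta^*\|_{\mathcal S}=\mathcal O_{\mathbb P}(1)$. Hence the bracket in (7.15) is $\mathcal O_{\mathbb P}(1)$, which proves the rate.

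It remains to check the sufficient condition for (5.5). By (7.5), $\kappa_{u+1}\le(1+\gamma)\kappa_u$ for $u\ge1$. For $s\ge3$, this gives
$$\nu_s<(1+\alpha)\kappa_s\le(1+\alpha)(1+\gamma)^2\kappa_{s-2}.$$
For $s\le2$, we have $\nu_s\le(1+\alpha)(1+\gamma)+1/(2\beta)<(1+\alpha)(1+\gamma)^2$, because $1/(2\beta)<\gamma$. Finally, $(1+\alpha)(1+\gamma)^2\le2\beta$ forces $\beta>2$. ∎

### 7.4 Proofs of the corollaries

**Proof of Corollary 5.1.** We have $\nu_s\asymp\kappa_s\asymp\lambda^s$, and the stated condition is equivalent to $\lambda^{-s_N}\log N\to\infty$. If it holds, the bound in Theorem 5.1(b) tends to zero. If it fails, the bound in Theorem 5.1(a) stays away from zero along a subsequence. ∎

**Proof of Corollary 6.1.** From the definitions,
$$\mathbf H:=(\mathbb I-\mathbf B)\boldsymbol\Theta(\mathbb I-\mathbf B)^{-1}=\mathbf F_\psi(\mathbb I+\mathbf B_\psi)^{-1}.$$
Theorem 4.2(a) provides a strictly lower triangular approximation of $\mathbf B$ with H-S error at most $C_T\epsilon^{1/\kappa_T}$. Since $(\mathbb I-\mathbf B)^{-1}=\sum_{k<T}\mathbf B^k$, substitution approximates $\mathbf H$ with an error of the same order.

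Now $-\mathbf H^*=(\mathbb I+\mathbf B_\psi^*)^{-1}(-\mathbf F_\psi^*)$. The operator $\psi_{j,u+j}^*$ is entry $(u,u+j)$ of $\mathbf B_\psi^*$ if $u+j\le T$, and entry $(u,u+j-T)$ of $\mathbf F_\psi^*$ otherwise. After reversing the order of the rows and columns, $-\mathbf H^*$ is therefore the cycle operator of the array $(\phi^\circ_{j,s})$. A second application of Theorem 4.2(a), with order $q$, completes the proof. ∎

## 8 Concluding remarks

When innovations may be arbitrarily correlated within a cycle, the seasonal operators have to be recovered from the dependence between cycles. We have characterized when this is possible and, under Assumption 4.1, found the exact stability exponents. They follow the recursion (4.2), whose order is that of the model. Over the class $\mathcal M_T$, this leads to a sharp threshold at season $\log_\lambda\log N$, and to the minimax rates $N^{-1/(2\nu_s)}$ under (5.5).

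Three questions remain open. When (5.5) fails, Theorem 5.1 determines the minimax exponent only up to a factor that is bounded in $s$; learning the instrument may then carry an additional cost. Algorithm 5.1 uses the basis and the constants of the class, so an adaptive version would be useful. Finally, the optimal exponents for the moving average operators are unknown.
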